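\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{defn}{Definition}
\newtheorem{te}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}
\title{Reliability of Memories Based on Expander Graphs: A Proof by a Single Count}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Memories whose registers and gates suffer adversarial transient faults are studied. Chilappagari and Vasic showed that a memory refreshed by parallel bit flipping is reliable if, in its Tanner graph, sets of at most $\alpha n$ variable nodes of degree $\gamma$ expand by a factor $(3/4+\epsilon)\gamma$, and fewer than $2\epsilon(1+4\epsilon)\alpha n$ components fail per cycle. Their proof rests on a decoding theorem of Sipser and Spielman. A self-contained proof is given here, in which that theorem is replaced by one count over the union and the intersection of the error sets before and after an update. When $\alpha n$ is a positive integer, the count also raises the failure bound to $4\epsilon\alpha n$. The original bound follows for every real $\alpha n\geq 2$; for smaller $\alpha n$ the statement can be false.
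\end{abstract}

\section{Introduction}
A memory made of unreliable registers loses its contents unless errors are removed as fast as they appear. If the gates that remove the errors are unreliable too, it is not obvious that information can be kept at a bounded cost per bit. This paper concerns one of the simplest architectures that achieve this, and the reason why it works.

The study of faulty circuits goes back to von Neumann \cite{vonneumann}. Taylor \cite{taylor} and Kuznetsov \cite{kuznetsov} obtained reliable memories of bounded redundancy under independent faults, using the low-density parity-check (LDPC) codes of Gallager \cite{gallager}. Chilappagari and Vasic \cite{cv} treated adversarial faults. Their memory periodically runs one round of parallel bit flipping, a decoder analyzed by Zyablov and Pinsker \cite{zp} for random codes and by Sipser and Spielman \cite{ss} for expanders. The main theorem of \cite{cv} is an induction on top of \cite[Theorem 11]{ss}, by which one round multiplies a small number of errors by at most $1-4\epsilon$. Nearly all the work lies in that cited theorem.

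The simplest proof of it known to us is the original one. It divides the errors left by a round into those that survived and those that were created, and bounds the two kinds by different inequalities, linked through the actual expansion of the initial error set. A further argument shows that the sets involved are small enough to expand. Brkic, Ivani\v{s} and Vasi\'c \cite{biv} use the same division for data-dependent gate failures. The familiar short analysis of \emph{serial} flipping \cite{ss} does not bound the outcome of a parallel round. Viderman \cite{viderman} and Chen \textit{et al.} \cite{chen} correct more errors, but with other decoders. Chilappagari \textit{et al.} \cite[Theorem 7]{cnvm} give a short argument for generalized LDPC codes, applying expansion separately to the old and to the new errors. It needs a local code that corrects at least one error, which a parity check does not.

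Our contribution is a proof of the main theorem of \cite{cv} from a single count, with no appeal to any decoding result. From \cite{ss} we keep two ideas: applying expansion to the union of the old and new error sets, and truncating a set that might be too large to expand. What we add is to apply expansion to the \emph{intersection} as well. Surviving and created errors then carry the same weight, and one inequality gives both the size bound and the decrease in errors. For integral $\alpha n$ the resulting factor is $(1-4\epsilon)/(1+4\epsilon)$, which we have not found in the literature, and the bound on the failure rate grows by a factor $2/(1+4\epsilon)$.

Section \ref{system} recalls the memory, and Section \ref{main} contains the whole proof. Section \ref{results} compares the constants, Section \ref{indep} records the consequence for independent failures, and Section \ref{discussion} closes with some remarks.

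\section{The System Description}\label{system}
The terminology and the architecture in this section are those of \cite{cv}.

\subsection{Definitions}
A codeword is written into $n$ one-bit registers at time $0$. A register, or variable, is \emph{corrupt} when its value differs from the one originally written. The \emph{decoding class} of a codeword consists of the words that a fault-free decoder takes to that codeword. A \emph{memory failure} occurs if the register contents leave the decoding class of the stored codeword.

\subsection{LDPC Codes}
An $(n,\gamma,\rho)$ regular LDPC code is specified by a simple bipartite graph $\mathcal{G}$, its Tanner graph. One side has $n$ variable nodes of degree $\gamma$, and the other has check nodes of degree $\rho$. A check is satisfied when the values of its neighbors add to zero modulo two, and the codewords are the words satisfying all checks. For a set $S$ of variables, $N(S)$ denotes the set of checks adjacent to $S$.

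\subsection{The Fault Tolerant Memory Architecture}
At times $\tau,2\tau,\ldots$ all registers are updated, simultaneously and instantaneously, by one round of the following rule.

\textbf{Algorithm A}
\begin{itemize}
\item Each check sends to each neighbor $v$ an \emph{estimate}, namely the modulo two sum of its other $\rho-1$ neighbors.
\item Each variable adopts the value given by more than $\gamma/2$ of its estimates. In a tie it keeps its value.
\end{itemize}

An estimate disagrees with the current value of $v$ exactly when the check is unsatisfied. So Algorithm A is one round of parallel bit flipping, and the fault-free decoder repeats it until nothing changes. Call an estimate for $v$ \emph{correct} if it equals the bit originally written in $v$. A fault-free round has two evident properties.
\begin{itemize}
\item[(P1)] A check with no corrupt neighbor other than possibly $v$ sends $v$ a correct estimate.
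\item[(P2)] A variable that is corrupt after the round received at most $\gamma/2$ correct estimates.
\end{itemize}

\subsection{Complexity and Redundancy}
Each of the $n\gamma$ estimates is computed by its own $\rho-2$ two-input XOR gates, and each variable has its own majority gate. In particular, \emph{within one update a gate influences only one register}. If a majority gate costs $D_\gamma$ components and $\gamma<\rho$, the redundancy, or number of components per information bit, is at most $(1+D_\gamma+\gamma(\rho-2))/(1-\gamma/\rho)$.

\section{Analysis of the Memory System}\label{main}
A \emph{cycle} is an interval $[l\tau,(l+1)\tau)$, $l=0,1,\ldots$; every cycle but the first begins with an update. In each cycle an adversary may flip the contents of at most a fraction $\alpha_m$ of the registers, and the outputs of at most a fraction $\alpha_\oplus$ of the XOR gates and $\alpha_\gamma$ of the majority gates. Thus at most $\alpha_{total}\,n$ components fail per cycle, where
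\[
\alpha_{total}=\alpha_m+\gamma(\rho-2)\alpha_\oplus+\alpha_\gamma .
\]
The memory \emph{tolerates} these fractions if no memory failure ever occurs, whatever codeword is stored and whatever the adversary does.

\begin{defn}[\cite{ss,cv}]
The graph $\mathcal{G}$ is a $(\gamma,\rho,\alpha,\delta)$ expander if $|N(S)|\geq\delta|S|$ for all sets $S$ of variables with $|S|\leq\alpha n$.
\end{defn}

We take $\delta=(3/4+\epsilon)\gamma$ with $\epsilon>0$. If $\alpha n\geq1$, a one-element set shows that $\epsilon\leq1/4$. The main theorem of \cite{cv} asserts tolerance under the condition
\begin{equation}\label{old}
\alpha_{total}<\alpha(1+4\epsilon)(4\epsilon)/2 .
\end{equation}
Since $\alpha n$ is a bound on set sizes, we first take it to be an integer. Rounding is treated at the end of the section.

\begin{lema}\label{round}
Let $\mathcal{G}$ be a $(\gamma,\rho,\alpha,(3/4+\epsilon)\gamma)$ expander, with $\epsilon>0$ and $\alpha n$ a positive integer. If the set $V$ of corrupt variables has $|V|<(1+4\epsilon)\alpha n/2$, then a fault-free round leaves at most $\frac{1-4\epsilon}{1+4\epsilon}|V|$ corrupt variables.
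\end{lema}
\begin{IEEEproof}
Among the variables that are corrupt after the round, choose a largest set $W$ with $|V|+|W|\leq\alpha n$. Give each check one token for every neighbor it has in $V$, and one for every correct estimate it sends to $W$. By (P2), there are at most $\gamma|V|+\gamma|W|/2$ tokens.

By (P1), a check adjacent to $w\in W$ gets a token for its estimate to $w$ or for a neighbor in $V\setminus\{w\}$. If $w$ is also in $V$, the check gets another token for $w$ itself. So every check in $N(V\cup W)$ has a token, and every check in $N(V\cap W)$ has a second one. Both sets expand, and $|V\cup W|+|V\cap W|=|V|+|W|$. Hence
\begin{equation}\label{count}
\left(\tfrac34+\epsilon\right)\gamma\,(|V|+|W|)\;\leq\;|N(V\cup W)|+|N(V\cap W)|\;\leq\;\gamma|V|+\tfrac{\gamma}{2}|W| ,
\end{equation}
that is, $|V|+|W|\leq 2|V|/(1+4\epsilon)$. This is the claimed bound for $|W|$. It also gives $|V|+|W|<\alpha n$, so by maximality $W$ contains every variable that is corrupt after the round.
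\end{IEEEproof}

\begin{te}\label{thm}
Let $\mathcal{G}$ be a $(\gamma,\rho,\alpha,(3/4+\epsilon)\gamma)$ expander, with $\epsilon>0$ and $\alpha n$ a positive integer. The memory tolerates the fractions $\alpha_m,\alpha_\oplus,\alpha_\gamma$ whenever
\[
\alpha_m+\gamma(\rho-2)\alpha_\oplus+\alpha_\gamma<4\epsilon\alpha ,
\]
and in particular whenever (\ref{old}) holds.
\end{te}
\begin{IEEEproof}
Put $b=(1+4\epsilon)\alpha n/2$. If a word has fewer than $b$ corrupt variables, then by Lemma \ref{round} fault-free rounds strictly decrease their number until it is zero. Such a word is therefore in the decoding class of the stored codeword.

Throughout the first cycle, fewer than $4\epsilon\alpha n\leq b$ variables are corrupt. Suppose that fewer than $b$ are corrupt just before an update. By Lemma \ref{round}, a fault-free update would leave at most $(1-4\epsilon)\alpha n/2$. Each failed gate or register adds at most one, so until the next update the number stays below
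\[
(1-4\epsilon)\alpha n/2+4\epsilon\alpha n=b .
\]
By induction it is below $b$ at all times. The last assertion holds because $(1+4\epsilon)/2\leq1$.
\end{IEEEproof}

The role of the intersection can be seen by comparing (\ref{count}) with the argument of \cite{ss}. That argument works with the union alone and arrives at
\[
|W\cap V|+(1+4\epsilon)|W\setminus V|\leq(1-4\epsilon)|V| ,
\]
where the two kinds of error have different coefficients. Inequality (\ref{count}) reads simply
\begin{equation}\label{short}
(1+4\epsilon)|W|\leq(1-4\epsilon)|V| .
\end{equation}
It also explains the constants. The $\alpha n$ variables on which expansion is guaranteed are shared between $(1/2+2\epsilon)\alpha n$ errors before an update and $(1/2-2\epsilon)\alpha n$ errors after it. The difference, $4\epsilon\alpha n$, is the room left for faults.

\textit{Remarks on rounding:} If $\alpha n\geq1$ is not an integer, Theorem \ref{thm} applies with $\lfloor\alpha n\rfloor/n$ in place of $\alpha$. For fixed parameters satisfying (\ref{old}), this covers all large $n$. The statement in \cite{cv} puts no condition on $\alpha n$, but one is needed. For $\alpha n=3/2$ and $\epsilon=1/4$, every Tanner graph is an expander and (\ref{old}) permits one register failure. If two variables have the same neighbors, the code has two codewords at distance two, and no decoder can correct every single error. For completeness, we check that nothing of this kind happens once $\alpha n\geq2$.

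\begin{cor}
Let $\mathcal{G}$ be a $(\gamma,\rho,\alpha,(3/4+\epsilon)\gamma)$ expander, with $\epsilon>0$ and any real $\alpha n\geq2$. The memory tolerates all fractions satisfying (\ref{old}).
\end{cor}
\begin{IEEEproof}
Write $a=\lfloor\alpha n\rfloor$, $s=4\epsilon\leq1$ and $f=\alpha_{total}\,n$, so that
\[
f<s(1+s)(a+1)/2\leq s(a+1) .
\]
If $f<sa$, apply Theorem \ref{thm} with $a/n$ in place of $\alpha$. Otherwise the display gives $(1-s)a<1+s$. We show that a fault-free round then removes any set $V$ of at most $f$ errors. This suffices, since by induction at most $f$ variables are then corrupt at any time.

Note that $|V|\leq a$, and suppose that $w$ is corrupt after the round. The count (\ref{count}) needs only $|V\cup W|\leq a$. So if $|V\cup\{w\}|\leq a$, then (\ref{short}) with $W=\{w\}$ gives $1+s\leq(1-s)a$, a contradiction.

In the remaining case $w\notin V$ and $a=|V|\leq f<s(a+1)$, whence $(1-s)a<1$. By (P1) and (P2), at least $\gamma/2$ checks of $w$ lie in $N(V)$. For distinct $u_1,u_2\in V$ we have $N(V)=N(V\setminus\{u_1\})\cup N(V\setminus\{u_2\})$, so at least $\gamma/4$ of these checks lie in $N(V\setminus\{u_i\})$ for some $i$. The $a$-element set $(V\setminus\{u_i\})\cup\{w\}$ thus has at most $\gamma a-\gamma/4$ neighbors. Expansion requires at least $\gamma a-(1-s)a\gamma/4$, which is more.
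\end{IEEEproof}

\section{Numerical Results}\label{results}
Table \ref{tab} evaluates the two analyses for the degrees $\gamma=9$ and $\gamma=34$ considered in \cite{cv}. Each row assumes a $(\gamma,\rho,\alpha,\delta)$ expander with $\alpha n$ a positive integer. The circuit, and hence the redundancy, is the same in both analyses. The gain in the failure bound approaches a factor of two as $\delta$ approaches $3\gamma/4$.

\begin{table}[htb]
\caption{Guarantees for a given expander (rounded to three decimals)}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
& & & \multicolumn{2}{c|}{Error factor per round} & \multicolumn{2}{c|}{Bound on $\alpha_{total}/\alpha$}\\
$\gamma$ & $\delta$ & $4\epsilon$ & \cite{ss} & Lemma \ref{round} & \cite{cv} & Theorem \ref{thm}\\
\hline
9 & 7 & 1/9 & 0.889 & 0.800 & 0.062 & 0.111\\
9 & 8 & 5/9 & 0.444 & 0.286 & 0.432 & 0.556\\
34 & 26 & 1/17 & 0.941 & 0.889 & 0.031 & 0.059\\
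34 & 30 & 9/17 & 0.471 & 0.308 & 0.405 & 0.529\\
\hline
\end{tabular}
\end{table}

\section{The Independent Failure Model}\label{indep}
As in \cite{cv}, a tail bound carries the result over to random faults. Suppose that in each cycle the registers, XOR gates and majority gates fail independently, with probabilities $p_m$, $p_\oplus$ and $p_\gamma$ respectively. We use Hoeffding's inequality \cite{hoeffding}: a sum of $M$ independent $\{0,1\}$-valued random variables exceeds its mean by $x>0$ or more with probability at most $e^{-2x^2/M}$.

\begin{te}
Let $\mathcal{G}$ be as in Theorem \ref{thm}, and suppose that
\[
\Delta=4\epsilon\alpha-p_m-\gamma(\rho-2)p_\oplus-p_\gamma>0 .
\]
Then the probability of a memory failure during the first $L$ cycles is at most
\[
L\exp\left(-\frac{2\Delta^2n}{2+\gamma(\rho-2)}\right).
\]
\end{te}
\begin{IEEEproof}
The proof of Theorem \ref{thm} uses only that fewer than $4\epsilon\alpha n$ components have failed in each cycle so far. The number failing in a cycle is a sum of at most $(2+\gamma(\rho-2))n$ independent indicators, with mean at most $(4\epsilon\alpha-\Delta)n$. Apply Hoeffding's inequality with $x=\Delta n$, and add over the $L$ cycles.
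\end{IEEEproof}

\section{Discussion}\label{discussion}
Lemma \ref{round} uses nothing about the decoder beyond (P1) and (P2). It therefore holds for any way of breaking ties and for arbitrary check degrees. The degree $\rho$ enters Theorem \ref{thm} only through the number of XOR gates.

We do not claim that the bound $4\epsilon\alpha$ is optimal. Every XOR failure has been charged as a corrupt register, although it changes only one of $\gamma$ votes. Moreover, sets larger than $\alpha n$ retain some expansion \cite{chen}, which we have not used. The largest failure rate that expansion alone guarantees for this architecture is left undetermined here.

\end{document}
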